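# Convex Clustering with Nearest-Neighbor Weights Can Be All or Nothing: A Ceiling on Dendrogram Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weylandt, Nagorski, and Allen build convex clustering dendrograms by refining the regularization grid until fusions appear one at a time, and they score algorithms by the proportion of levels found. We show that on simple random data almost none of these levels exist. Draw $n$ observations uniformly from a ball in fixed dimension $p\ge2$. Use the Euclidean fusion penalty and the usual $k$-nearest-neighbor Gaussian weights, with $(\log n)^4\ll k\ll n$ and a bandwidth at least of the order of the neighborhood radius. With probability tending to one, *every* solution on the exact path has either one cluster or $n-o(n)$ singleton clusters. Thus $n-o(n)$ clusters fuse at exactly one value of the regularization parameter, which we determine asymptotically. In any binary dendrogram, however it is computed, only $o(n)$ of the $n$ levels are convex clustering solutions. We also treat nearly uniform densities and mixtures of separated balls. In dimension one, or with the $\ell_1$ penalty, the last fusion instead joins exactly two clusters.

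*Keywords*: Convex Clustering, Dendrograms, Regularization Paths, Nearest-Neighbor Graphs, Total Variation, Rigidity

## 1 Introduction

Convex clustering gives each observation a centroid and draws the centroids together with a convex penalty (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). As the penalty grows, the solution passes continuously from $n$ distinct centroids to one. This makes it a natural competitor to hierarchical clustering, provided that its path can be displayed as a dendrogram.

Weylandt et al. (2020) identify two obstacles to such a display: clusters may split, and the fusion times may be expensive to locate. Their `CARP` algorithm addresses the second by making a very fine grid affordable. Its back-tracking variant, `CARP-VIZ`, shortens any step that contains more than one fusion. On their examples, standard grids find between 5% and 38% of the levels of a binary dendrogram, while `CARP-VIZ` reports 100%. We ask how high this score can be if the reported levels must be true convex clustering solutions.

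Our main result is that the best possible score can tend to zero. The example is a uniform sample from a disc, or from a ball of any higher fixed dimension, with the Euclidean penalty and sparse Gaussian weights on $k$ neighbors, $(\log n)^4\ll k\ll n$. The cloud of centroids contracts while almost all of its points remain distinct, and then becomes a single point. The resulting ties are exact, although the sample has no symmetry, so additional computation cannot resolve them.

Section 2 fixes notation and defines what is being counted. Section 3 states the main theorem and discusses related work. Section 4 derives the limit on dendrogram recovery and makes a comparison with the $\ell_1$ penalty. Section 5 discusses the scope of the result. All proofs are in the Supplementary Materials.

## 2 Convex Clustering and Dendrogram Recovery

### 2.1 Convex Clustering with Sparse Weights

Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^p$ with mean $\bar x$, and let $|\cdot|$ denote the Euclidean norm. The convex clustering solution is
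$$
\hat U_\lambda=\operatorname*{arg\,min}_{U\in\mathbb R^{n\times p}}\ \frac12\sum_i|x_i-U_i|^2+\lambda G(U),\qquad G(U)=\sum_{i<j}w_{ij}|U_i-U_j|. \tag{1}
$$
Two observations share a cluster when their rows of $\hat U_\lambda$ agree. We use the weights of Chi and Lange (2015). Call $i\ne j$ *adjacent* if either observation is among the $k$ nearest neighbors of the other, and set
$$
w_{ij}=\mathbb 1\{i,j\text{ adjacent}\}\exp(-\phi|x_i-x_j|^2),\qquad \phi\ge0.
$$
Suppose that the graph is connected. The first-order condition at the constant matrix $\bar x$ shows that there is a single cluster exactly when
$$
\lambda\ge\lambda_{\max}:=\max_{V:\,G(V)>0}\frac{\sum_i\langle x_i-\bar x,V_i\rangle}{G(V)}. \tag{2}
$$

### 2.2 Counting the Levels of a Dendrogram

An *exact clustering* is the partition given by $\hat U_\lambda$ for some $\lambda\ge0$. A *binary dendrogram* is a nested sequence of $n$ partitions, called its *levels*, with $n,n-1,\dots,1$ clusters. Back-tracking and post-processing in Weylandt et al. (2020) are designed to return such a sequence.

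Exact clusterings need not be nested. Following the convention of that paper, we define the *exact dendrogram* by final fusions: $i$ and $j$ are joined at the smallest height beyond which their centroids always agree. None of our results assumes that the path is agglomerative.

## 3 All-or-Nothing Fusion

Let $B$ be the closed unit ball of $\mathbb R^p$. For a uniform sample from $B$, the typical neighborhood radius is $r=(k/n)^{1/p}$. We let $n\to\infty$ along any deterministic sequence of triples $(n,k,\phi)$ such that
$$
\frac{k}{(\log n)^4}\to\infty,\qquad \frac kn\to0,\qquad \phi r^2\to\kappa\in[0,\infty). \tag{3}
$$
The last condition covers unweighted neighbor graphs, every fixed bandwidth, and bandwidths proportional to $r$. Put $c_\kappa=\frac p2\int_0^1t^pe^{-\kappa t^2}dt$.

The following theorem describes the whole path at once. In particular, it applies to values of $\lambda$ arbitrarily close to $\lambda_{\max}$, so it rules out a rapid succession of separate fusions.

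**Theorem 1.** *For each $p\ge2$ there is a constant $\Lambda_p\in[\frac p{p+2},\frac p{p+1}]$ with the following property. Fix $\varepsilon>0$ and a sequence satisfying (3).*

*(a) Let $x_1,\dots,x_n$ be independent and uniform on $B$. With probability tending to one, the graph is connected, $|c_\kappa kr\lambda_{\max}-\Lambda_p|\le\varepsilon$, and*
$$
\hat U_\lambda\text{ has at least }(1-\varepsilon)n\text{ singleton clusters for every }\lambda<\lambda_{\max}. \tag{4}
$$

*(b) If also $k\le n^{2/3}$, there is an $\ell>0$ such that the same conclusion holds for samples from any distribution on $B$ whose density, relative to the uniform distribution, is $\ell$-Lipschitz.*

The proof, in Section A, has three ingredients. First, we solve a continuum version of (1) and find that its solution is one-to-one until the moment it becomes constant. Second, a rigidity argument shows that most of the rescaled discrete centroids follow this solution down to the scale $r$ of a single neighborhood. Third, we exclude fusions below that scale. Two fused observations at distance $d\ll r$ have different neighbors, which pull them apart with a force of order $kd/r$. A cluster of diameter $d$ has only about $k(d/r)^p$ members to resist that force, and this is too few when $p\ge2$.

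### 3.1 Related Work

The closest result we know is due to Dunlap and Mourrat (2024) and concerns uniform weights. For samples from two nearby balls, they prove that there is one cluster at each fixed $\lambda$ above a threshold and at least three at each fixed $\lambda$ below it. They expect many more than three. They also show that certain exactly symmetric measures on a sphere contract homothetically to a point, and they remark that weights break the symmetries on which their arguments rely. Abrupt collapse has been observed numerically by Chiquet et al. (2017) and Nguyen and Mamitsuka (2021), again with uniform weights. Theorem 1 gives $n-o(n)$ clusters for a random sample, holds right up to the sample threshold, and concerns the local weights usually recommended in place of uniform ones.

For local weights, Dunlap and Mourrat (2022) derive a total variation limit and mean-square bounds on the centroids. Rosen and Xu (2026) give mean-square bounds for general connected graphs. Bounds of this kind do not determine which centroids are equal. Sun et al. (2021) give sufficient conditions for exact recovery of a given partition.

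Several of our tools are borrowed. Passing from a graph to the continuum by a transport map follows García Trillos and Slepčev (2016). Certifying total variation minimizers by explicit fields is classical (Bellettini et al., 2002). Lemma 4 combines the rigidity of a triangle under parallel redrawing (Whiteley, 1996) with a use of weak-type estimates like that of De Philippis and Rindler (2016).

## 4 Consequences and Comparisons

Theorem 1 concerns the exact path, so it limits every algorithm.

**Corollary 2.** *Whenever (4) holds:*

1. *every nested sequence of distinct exact clusterings has at most $\varepsilon n+2$ members;*
2. *in every binary dendrogram, at least $(1-\varepsilon)n-2$ levels are not exact clusterings;*
3. *the root of the exact dendrogram has at least $(1-\varepsilon)n$ children.*

In the setting of Theorem 1(a), a method that reports all $n$ levels therefore reports $n-o(n)$ partitions that solve (1) for no $\lambda$. This is compatible with Hausdorff convergence of the computed centroids, since nearby centroid matrices can define very different partitions.

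The ceiling persists when the data contain true clusters.

**Corollary 3.** *Fix $p\ge2$ and $\varepsilon>0$, and assume (3). Sample from a fixed mixture, with positive proportions, of uniform distributions on $m$ disjoint closed balls. With probability tending to one, for every $\lambda$ and every ball, either the observations in that ball form one cluster or at least a fraction $1-\varepsilon$ of them are singletons. On this event, every nested sequence of distinct exact clusterings has at most $\varepsilon n+m+1$ members.*

Both the dimension and the choice of norm matter.

**Proposition 4.** *Replace the Euclidean norm in $G$ by the $\ell_1$ norm; for $p=1$ this changes nothing. Fix $n\ge2$, $k$, and $\phi$, and let $X$ have a density. Almost surely, if the graph is connected, there are exactly two clusters for all $\lambda$ sufficiently close to $\lambda_{\max}$ from below.*

## 5 Discussion

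We have exhibited a third obstacle to dendrogram construction, in addition to splitting and computational cost: the path may omit almost all of the levels that one is trying to find. In such cases a faithful display must allow multi-way merges. The number of distinct partitions returned by an algorithm is then not a measure of its accuracy.

Our result is asymptotic and gives no rate. It requires a fixed dimension, $k\gg(\log n)^4$, and data that are uniform or nearly uniform on balls. In particular, it does not determine the number of exact levels in the data sets studied by Weylandt et al. (2020). We leave open the behavior for smaller $k$ and the classification of the distributions for which a simultaneous collapse occurs.

## References

Bellettini, G., Caselles, V., and Novaga, M. (2002). The total variation flow in $\mathbb R^N$. *J. Differential Equations* 184.

Bojarski, B. and Hajłasz, P. (1993). Pointwise inequalities for Sobolev functions and some applications. *Studia Math.* 106.

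Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chi, E. C. and Lange, K. (2015). Splitting methods for convex clustering. *J. Comput. Graph. Statist.* 24.

Chiquet, J., Gutierrez, P., and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184.

Dunlap, A. and Mourrat, J.-C. (2022). Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.* 4.

Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.* 25.

García Trillos, N. and Slepčev, D. (2016). Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220.

Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

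Lindsten, F., Ohlsson, H., and Ljung, L. (2011). Clustering using sum-of-norms regularization. *IEEE Statistical Signal Processing Workshop*.

Nguyen, C. H. and Mamitsuka, H. (2021). On convex clustering solutions. arXiv:2105.08348.

Pelckmans, K., De Brabanter, J., Suykens, J., and De Moor, B. (2005). Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*.

Ponce, A. C. (2004). An estimate in the spirit of Poincaré's inequality. *J. Eur. Math. Soc.* 6.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *J. Mach. Learn. Res.* 22.

Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Ann. Statist.* 39.

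Weylandt, M., Nagorski, J., and Allen, G. I. (2020). Dynamic visualization and fast computation for convex clustering via algorithmic regularization. *J. Comput. Graph. Statist.* 29. arXiv:1901.01477.

Whiteley, W. (1996). Some matroids from discrete applied geometry. *Contemp. Math.* 197.

# Supplementary Materials

## A Proof of Theorem 1

We first reduce the theorem to a deterministic statement and then prove six lemmas. Lemmas 1 and 2 relate the sample to the continuum. Lemma 3 solves the continuum problem, and Lemmas 4 and 5 transfer its solution to the centroids. Lemma 6 counts the observations that are adjacent to only one of two nearby points.

We may assume $\varepsilon\le1/8$. Let $P$ be the uniform distribution on $B$, let $Q\le2P$ be the sampling distribution, and let $N(A)$ count the observations in $A$. Set
$$
\beta=k^{-1/(2p)},\qquad d_0=\varepsilon n^{-1/p}=\varepsilon\beta^2r,\qquad \Omega=\{x:0<|x|<1\}.
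$$
Call $i$ *isolated* if no other observation lies within $d_0$ of $x_i$. Let $\mathcal A$ consist of the intersections of at most $6^p$ balls, half-spaces, circular cones, and their complements. A sample is *admissible* if:

- **(S1)** its points are distinct and no $p+2$ of them lie on a sphere;
- **(S2)** $|N(A)-nQ(A)|\le C_p(\sqrt{nQ(A)\log n}+\log n)$ for all $A\in\mathcal A$;
- **(S3)** at least $(1-\varepsilon/2)n$ indices are isolated.

A sample is admissible with probability tending to one. Property (S1) holds almost surely. For a suitable $C_p$, (S2) is the relative deviation bound for a class of finite VC dimension (Boucheron et al., 2005, Theorem 5.1). The number of pairs within distance $d_0$ has mean at most $\varepsilon^pn$ and variance $O(n)$. With probability tending to one it is therefore at most $2\varepsilon^2n$, which gives (S3).

If either part of the theorem failed, there would be a deterministic sequence of admissible samples, with $n\to\infty$, each violating its conclusion. Their densities would have Lipschitz constants $\ell_n$ satisfying
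$$
\ell_n\equiv0,\qquad\text{or}\qquad \ell_n\to0\ \text{ and }\ k\le n^{2/3}.
$$
We fix any admissible sequence with this property and prove the conclusion along a subsequence. Note that $dQ/dP=1+o(1)$ uniformly. Below, $c,C>0$ are constants independent of $n$, and $\mathcal M$ is the Hardy–Littlewood maximal operator, which satisfies $\operatorname{vol}\{\mathcal Mf>t\}\le C\|f\|_{L^1}/t$.

Let $R(y)$ be the smallest radius for which the closed ball about $y$ contains at least $k+1$ observations. This function is 1-Lipschitz. Distinct indices $i,j$ are adjacent exactly when $\psi(x_i,x_j)\le0$, where
$$
\psi(x,y)=|x-y|-\max\{R(x),R(y)\}.
$$

**Lemma 1 (Sample Geometry).**

*(a) There is a map $T:B\to\{1,\dots,n\}$ with $|x-x_{T(x)}|\le2\beta r$ and $P(T=i)=(1+o(1))/n$, uniformly in $i$.*

*(b) Uniformly on $B$, $(1-o(1))r\le R\le Cr$. The graph is connected for large $n$.*

*(c) There is a sequence $\eta_n\to0$ such that, uniformly for $|y|,|y'|\le1-2r$, we have $R(y)=(1+o(1))r$ and*
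$$
|R(y)-R(y')|\le\eta_n\big(\beta^2r+\beta|y-y'|\big). \tag{A1}
$$

*Proof.* Partition $B$ into the Voronoi cells of a maximal $\beta r$-separated subset. Each cell belongs to $\mathcal A$, has diameter at most $2\beta r$, and has $nQ$-measure at least $c\beta^pk=c\sqrt k\gg\log n$. By (S2), its count is $1+o(1)$ times its $nP$-measure. Dividing each cell equally among its observations proves (a).

The bounds on the size of $R$ follow by applying (S2) to balls. Points of $B$ within $r/2$ of each other are sent by $T$ to equal or adjacent indices, so the graph is connected.

For (A1), first suppose $|y-y'|\le\beta r$. The balls $D=B(y,R(y))$ and $D'=B(y',R(y'))$ have $nQ(D\triangle D')\le C\beta k$, and (S1) gives $N(D)-N(D')=O(1)$. Applying (S2) to $D\setminus D'$ and $D'\setminus D$ yields
$$
n|Q(D)-Q(D')|\le C\sqrt{\beta k\log n}.
$$
Moving the center of $D$ to $y'$ changes its $nQ$-measure by at most $C\ell_n\beta rk$. Changing its radius to $R(y')$ then changes that measure by at least $ck|R(y)-R(y')|/r$. Hence
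$$
|R(y)-R(y')|\le C\beta^2r\left(\sqrt{\frac{\log n}{\beta^3k}}+\frac{\ell_nr}{\beta}\right)=o(\beta^2r),
$$
because $\beta^3k\ge k^{1/4}\gg\log n$ and $(r/\beta)^p=k^{3/2}/n$. For general $y,y'$, divide the segment between them into pieces of length at most $\beta r$. ∎

Write $K(h)=e^{-\kappa|h|^2}\mathbb 1\{|h|\le1\}$. We record a consequence of Lemma 1. Along any sequence of observations $x_i$ in a compact subset of $\Omega$,
$$
\frac1k\sum_j\delta_{(x_j-x_i)/r}\to\frac{dh}{\operatorname{vol}B}\ \text{ vaguely},\qquad w_{ij}=K\Big(\frac{x_j-x_i}r\Big)+o(1)\ \text{ for all but }o(k)\text{ indices }j. \tag{A2}
$$

Choose $\bar r\le r$ with $\bar r=(1-o(1))r$ and $\bar r+4\beta r\le\min_BR$. Let $\mu(dh)=K(h)\,dh/\int K(h)|h|\,dh$. For $v:B\to\mathbb R^p$, put $D_hv(x)=(v(x+\bar rh)-v(x))/\bar r$ when $x+\bar rh\in B$, and $D_hv(x)=0$ otherwise. We use three versions of the penalty:
$$
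J_n(V)=\frac{G(V)}{c_\kappa nkr},\qquad E_n(v)=\iint|D_hv|\,d\mu\,dP,\qquad J(u)=\iint|\nabla u(x)h|\,d\mu\,dP.
$$
We write $V\circ T$ for the function $x\mapsto V_{T(x)}$ and $u(X)$ for the matrix with rows $u(x_i)$. Call $u:B\to\mathbb R^p$ *regular* if it is Lipschitz and injective on $B$, smooth on $\Omega$, and has a symmetric positive definite derivative throughout $\Omega$.

**Lemma 2 (Comparison of Penalties).**

*(a) $E_n(V\circ T)\le(1+o(1))J_n(V)$, uniformly in $V$.*

*(b) If $u$ is regular, then $J_n(u(X))\to J(u)$.*

*(c) If $\int v_n\,dP$ and $E_n(v_n)$ are bounded, then a subsequence of $v_n$ converges in $L^1(B)$ to some $v\in L^{p/(p-1)}(B)$.*

*Proof.* If $|x-y|\le\bar r$ and $T(x)\ne T(y)$, then $w_{T(x)T(y)}=(1+o(1))K((y-x)/\bar r)$. Since $\int K(h)|h|\,dh=2c_\kappa\operatorname{vol}B$,
$$
E_n(V\circ T)=\frac1{2c_\kappa\bar r^{p+1}}\iint K\Big(\frac{y-x}{\bar r}\Big)|V_{T(y)}-V_{T(x)}|\,dP\,dP\le\frac{(1+o(1))G(V)}{c_\kappa n^2r^{p+1}}.
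$$
This is (a). For $x_i$ in a compact subset of $\Omega$, (A2) gives, uniformly,
$$
\sum_jw_{ij}|u(x_j)-u(x_i)|=2c_\kappa kr\Big(\int|\nabla u(x_i)h|\,d\mu+o(1)\Big).
$$
For every $i$, the left side is at most $Ckr$. Summing over $i$ and exhausting $\Omega$ proves (b).

For (c) we use Theorems 1.1 and 1.2 of Ponce (2004). Let $p\ge2$ and let $\varrho_n$ be radial probability densities concentrating at the origin. Those theorems state that any mean-zero sequence with
$$
\sup_n\int_B\int_B\frac{|v_n(x)-v_n(y)|}{|x-y|}\varrho_n(x-y)\,dx\,dy<\infty
$$
is relatively compact in $L^1(B)$, with limit points in $BV(B)$. Take $\varrho_n(y)\propto|y|K(y/\bar r)$ and use $BV(B)\subset L^{p/(p-1)}(B)$. ∎

For regular $u$, define
$$
z_u(x,h)=\frac{\nabla u(x)h}{|\nabla u(x)h|},\qquad Z_u(x)=\int z_u(x,h)h^\top\,d\mu(h).
$$
Fix smooth radial cutoffs $0\le\chi_\delta\le1$, compactly supported in $\Omega$, equal to one on $\{\delta\le|x|\le1-\delta\}$, and with $|\nabla\chi_\delta|\le C/\delta$. Whenever the limit exists, put
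$$
L_u(v)=-\lim_{\delta\to0}\int\langle\operatorname{div}(\chi_\delta Z_u),v\rangle\,dP,
$$
where the divergence is taken by rows. Integration by parts gives $L_u(\alpha u+b)=\alpha J(u)$ for $\alpha\in\mathbb R$ and $b\in\mathbb R^p$.

**Lemma 3 (Radial Solutions).** *There is a constant $\Lambda_p\in[\frac p{p+2},\frac p{p+1}]$ such that, for each $\nu\in(0,\Lambda_p]$, some regular $u$ and some $a\in[0,1)$ satisfy*
$$
\nu L_u(v)=\int\langle x-au(x),v(x)\rangle\,dP\qquad\text{for all }v\in L^{p/(p-1)}(B). \tag{A3}
$$
*Here $a>0$ if $\nu<\Lambda_p$, and $a=0$ if $\nu=\Lambda_p$.*

*Proof.* Let $\theta$ be uniform on the unit sphere. For $m\in[0,1]$, put
$$
W=(m^2\theta_1^2+1-\theta_1^2)^{1/2},\qquad S(m)=\mathbb E\frac{m\theta_1^2}{W},\qquad H(m)=\mathbb E\frac{1-\theta_1^2}{W}.
$$
Both functions are continuous, with $S(0)=0$, $S(1)=1/p$, and $H(1)=(p-1)/p$. For $m>0$,
$$
S'(m)=\mathbb E\frac{\theta_1^2(1-\theta_1^2)}{W^3}\ge S'(1)>0,\qquad H'(m)=-mS'(m).
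$$
Define $m(y)$ on $[0,1/p]$ by $S(m(y))=1/p-y$, and extend it by $1$ on the left and by $0$ on the right. It is Lipschitz on $\mathbb R$, with constant $M$, say. Put $F(y)=\int_0^y(1-m)$. Differentiating in $y$ verifies that
$$
H(m(y))-(p-1)S(m(y))=py-F(y),\qquad 0\le y\le1/p. \tag{A4}
$$

For $a\in[0,1]$ we solve
$$
ty'+py-F(y)=t^2(1-a\xi(t)),\qquad \xi(t)=\exp\Big(-\int_0^t\frac{1-m(y(\tau))}\tau\,d\tau\Big). \tag{A5}
$$
It suffices to find a fixed point of
$$
(\mathcal T_ay)(t)=\int_0^1\sigma^{p-1}\big[\sigma^2t^2(1-a\xi(\sigma t))+F(y(\sigma t))\big]\,d\sigma.
$$
Work in the Banach space of continuous functions on $[0,\infty)$ for which $\|y\|=\sup_{t>0}t^{-2}e^{-Mt^2}|y(t)|$ is finite. The function $F$ is 1-Lipschitz, $0<\xi\le1$, and two functions $y,\tilde y$ give
$$
|\xi(t)-\tilde\xi(t)|\le M\|y-\tilde y\|\int_0^t\tau e^{M\tau^2}d\tau\le\tfrac12e^{Mt^2}\|y-\tilde y\|.
$$
Thus $\mathcal T_a$ is a contraction with constant $3/(2p+4)$. Its fixed point $y_a$ depends continuously on $a$, and $y_1=0$.

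Since $\xi$ is nonincreasing and $F$ is nondecreasing, $\mathcal T_a$ preserves the closed set of nondecreasing functions. For $a<1$, the fixed point equation then shows that $y_a$ is strictly increasing and that $y_a(t)\ge(1-a)t^2/(p+2)$. The solution $t_a$ of $y_a(t_a)=1/p$ is therefore unique, continuous in $a$, and tends to infinity as $a\to1$. The map $\mathcal T_0$ also preserves the bounds $0\le y\le t^2/(p+1)$, because $F(y)\le y$ for $y\ge0$. Hence $\Lambda_p:=t_0^{-2}$ lies in the stated interval.

Given $\nu$, choose $a$ with $t_a^{-2}=\nu$, taking $a=0$ when $\nu=\Lambda_p$. Set $u(x)=\xi(t_a|x|)\,x$. The tangential eigenvalue of $\nabla u$ is $\xi(t_a|x|)\in(0,1]$. On $\Omega$, the radial eigenvalue is this number times $m=m(y_a(t_a|x|))\in(0,1)$. The system (A5) is smooth while $0<y_a<1/p$, so $u$ is regular.

The matrix $Z_u$ has radial eigenvalue $S(m)=1/p-y_a(t_a|x|)$ and tangential eigenvalue $H(m)/(p-1)$. With $t=|x|$, equations (A4) and (A5) give
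$$
\operatorname{div}Z_u=\Big(\frac{dS}{dt}+\frac{(p-1)S-H}t\Big)\frac xt=-\frac{x-au(x)}\nu.
$$
It remains to check that $\int\langle Z_u\nabla\chi_\delta,v\rangle\,dP\to0$. Near $\partial B$, the field $Z_u\nabla\chi_\delta$ is uniformly bounded, because $S=O(1-|x|)$. Near the origin it is bounded in $L^p$. Its support has vanishing measure, so Hölder's inequality completes the proof. ∎

**Lemma 4 (Rigidity).** *Let $u$ be regular. Suppose that $v_n\to v$ in $L^1(B)$, that $\limsup E_n(v_n)\le J_\infty<\infty$, and that $L_u(v)$ exists. Then $L_u(v)\le J_\infty$. If $L_u(v)=J_\infty>0$, then $E_n(v_n-\alpha u)\to0$ for some $\alpha>0$.*

*Proof.* *Directions of increments.* Moving the difference quotient onto the smooth function $\chi_\delta z_u$ shows that
$$
\iint\chi_\delta\langle z_u,D_hv_n\rangle\,d\mu\,dP\to-\int\langle\operatorname{div}(\chi_\delta Z_u),v\rangle\,dP.
$$
Therefore
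$$
0\le\limsup_n\iint\chi_\delta\big(|D_hv_n|-\langle z_u,D_hv_n\rangle\big)\,d\mu\,dP\le J_\infty+\int\langle\operatorname{div}(\chi_\delta Z_u),v\rangle\,dP.
$$
Letting $\delta\to0$ proves the first claim. Assume now that $L_u(v)=J_\infty>0$. For a unit vector $z$ we have $\operatorname{dist}(b,\mathbb Rz)^2\le2|b|(|b|-\langle z,b\rangle)$. The Cauchy–Schwarz inequality then gives, for every compact $\Gamma\subset\Omega$,
$$
\int_\Gamma\int\operatorname{dist}\big(D_hv_n(x),\mathbb R\nabla u(x)h\big)\,d\mu\,dP\to0. \tag{A6}
$$

*Rigidity within one neighborhood.* For $f\in L^1(B;\mathbb R^p)$, let $d_f(y,y')=\operatorname{dist}(f(y)-f(y'),\mathbb R(y-y'))$ and $I=\int_B\int_Bd_f$. We claim that
$$
\min_{\alpha\in\mathbb R,\ b\in\mathbb R^p}\int_B|f(y)-\alpha y-b|\,dy\le CI. \tag{A7}
$$
By averaging, choose $y_1,y_2,y_3$ in small fixed balls about the vertices of an equilateral triangle so that every $d_f(y_j,y_l)$ and every $\int_Bd_f(y,y_l)\,dy$ is at most $CI$. Subtracting a map $\alpha y+b$ leaves $d_f$ unchanged, so we may arrange that $f(y_1)=0$ and $f(y_2)\perp y_2-y_1$. Then $|f(y_2)|\le CI$.

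If two lines through the origin meet at an angle bounded below, the norm of any vector is at most $C$ times the sum of its distances to them. This gives $|f(y_3)|\le CI$. For any other $y\in B$, one of the three triangles $yy_jy_l$ has area bounded below, so two of the lines $\mathbb R(y-y_l)$ meet at an angle bounded below. Thus $|f(y)|\le C\sum_l(d_f(y,y_l)+|f(y_l)|)$, and integration proves (A7).

Apply (A7) to $f(y)=\bar r^{-1}\nabla u(x)^{-1}v_n(x+\bar ry/2)$ and integrate over $x\in\Gamma$. The density of $\mu$ is bounded below on $B$. Moving the argument of $\nabla u$ by at most $\bar r$ changes the integrand of (A6) by at most $C\bar r|D_hv_n|$. It follows that
$$
\omega_n(x):=\min_{\alpha,b}\ \bar r^{-p-1}\int_{B(x,\bar r/2)}|v_n(y)-b-\alpha\nabla u(x)(y-x)|\,dy\ \to0\quad\text{in }L^1_{\rm loc}(\Omega).
$$
Let $\bar v_n$ be the convolution of $v_n$ with a fixed smooth radial mollifier, dilated to radius $\bar r/2$. This operation reproduces affine functions. Hence $\operatorname{dist}(\nabla\bar v_n,\mathbb R\nabla u)\le C\omega_n$, and
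$$
\bar r^{-p-1}\int_{B(x,\bar r/2)}|v_n(y)-\bar v_n(x)-\nabla\bar v_n(x)(y-x)|\,dy\le C\omega_n(x). \tag{A8}
$$

*A common scale factor.* On the connected open set $u(\Omega)$, consider $g_n=\bar v_n\circ u^{-1}$ and $g=v\circ u^{-1}$. In $L^1_{\rm loc}$, the functions $g_n$ converge to $g$ and the trace-free part of $\nabla g_n$ converges to zero. Thus $\nabla g=\alpha\,\mathrm{Id}$ for a scalar distribution $\alpha$. Writing components as superscripts and choosing $j\ne l$, we find $\partial_l\alpha=\partial_j\partial_lg^j=0$. So $\alpha$ is constant and $v=\alpha u+b$. Moreover $\alpha J(u)=L_u(v)=J_\infty$, so $\alpha>0$.

Let $f$ be $g_n-g$ multiplied by a fixed smooth cutoff supported in $u(\Omega)$. The trace-free part of $\nabla f$ tends to zero in $L^1(\mathbb R^p)$. For any $l\ne j$,
$$
\Delta f^j=\sum_{m\ne j}\partial_m(\partial_mf^j)+\partial_j(\partial_jf^j-\partial_lf^l)+\partial_l(\partial_jf^l).
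$$
Every expression in parentheses tends to zero in $L^1$. The operators $\partial_i\partial_m\Delta^{-1}$ are of weak type $(1,1)$ (Stein, 1970, Chapters II–III), so $\nabla f\to0$ in measure. Consequently $\nabla\bar v_n\to\alpha\nabla u$ locally in measure.

*Conclusion.* In (A8), compare the points $y$ and $y+\bar rh$, where $|y-x|\le\bar r/4$ and $|h|\le1/4$. This bounds the average of $|D_hv_n(y)-\nabla\bar v_n(x)h|$ over such $(y,h)$ by $C\omega_n(x)$. Truncating at one and integrating in $x$ shows that $D_hv_n\to\alpha\nabla u\,h$ in measure on $B\times\{|h|\le1/4\}$. Splitting each increment into four equal steps extends this to $|h|\le1$.

Finally, $\limsup\iint|D_hv_n|\le J_\infty=\iint|\alpha\nabla u\,h|$. The Riesz–Scheffé lemma upgrades the convergence to $L^1(P\times\mu)$. Since $D_hu\to\nabla u\,h$ boundedly, $E_n(v_n-\alpha u)\to0$. ∎

**Lemma 5 (Shape of the Centroids).** *We have $c_\kappa kr\lambda_{\max}\to\Lambda_p$. Further, let $0<\lambda_n<\lambda_{\max}$ be arbitrary and put $U=\hat U_{\lambda_n}$. Along a subsequence there are a regular $u$, translated positive multiples $V$ of $U$, index sets $\mathcal B$ of size $o(n)$, and $\delta_n\to0$ such that*
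$$
|V_j-V_i-(u(x_j)-u(x_i))|\le\delta_n(r+|x_j-x_i|)\qquad\text{for all }i,j\notin\mathcal B. \tag{A9}
$$

*Proof.* With $\nu_n=c_\kappa kr\lambda_n$, the matrix $U$ minimizes
$$
\Phi_n(V)=\frac1{2n}\sum_i|x_i-V_i|^2+\nu_nJ_n(V).
$$
Its rows lie in $B$, since projection onto $B$ increases neither term. Comparison with $X$ gives $J_n(U)\le J_n(X)\to J(\mathrm{id})=1$. Pass to a subsequence with $\nu_n\to\nu\in[0,\infty]$. In each of three cases we verify the equality case of Lemma 4, using Lemma 2 throughout.

*Case $\nu=0$.* The inequality $\Phi_n(U)\le\Phi_n(X)$ shows that $U\circ T\to\mathrm{id}$ in $L^2$. Take $u=v=\mathrm{id}$ and $J_\infty=1$.

*Case $0<\nu<\Lambda_p$.* Take $u$ and $a>0$ from Lemma 3. Along a subsequence, $J_n(U)\to J_\infty$ and $U\circ T\to v$ in $L^1$, hence also in $L^2$ by boundedness. Passing to the limit in $\Phi_n(U)\le\Phi_n(au(X))$ gives, with norms in $L^2(P)$,
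$$
\tfrac12\|x-v\|^2+\nu J_\infty\le\tfrac12\|x-au\|^2+\nu L_u(au).
$$
Expand the first square about $au$, and use (A3) and the first claim of Lemma 4:
$$
\tfrac12\|v-au\|^2+\nu J_\infty\le\nu L_u(v)\le\nu J_\infty.
$$
Thus $v=au$ and $L_u(v)=J_\infty=aJ(u)>0$.

*Case $\nu\ge\Lambda_p$.* Differentiating $\Phi_n(\bar x+t(U-\bar x))$ at $t=1$ gives
$$
\frac1n\sum_i\langle x_i-\bar x,U_i\rangle=\nu_nJ_n(U)+\frac1n\sum_i|U_i-\bar x|^2\ge\nu_nJ_n(U). \tag{A10}
$$
We have $J_n(U)>0$ because $\lambda_n<\lambda_{\max}$. Translate and rescale $U$ to obtain $V$ with $J_n(V)=1$ and $\int V\circ T\,dP=0$. Along a subsequence $V\circ T\to v$ in $L^1$. Let $u$ be the map of Lemma 3 for the parameter $\Lambda_p$. Then (A10), (A3), and Lemma 4 give
$$
\nu\le\int\langle x,v\rangle\,dP=\Lambda_pL_u(v)\le\Lambda_p.
$$
Hence $\nu=\Lambda_p$, and the equality case holds with $J_\infty=1$.

The last case, applied to $\lambda_n=(1-1/n)\lambda_{\max}$, shows that $\limsup c_\kappa kr\lambda_{\max}\le\Lambda_p$. Substituting the same $u(X)$ in (2) gives $\liminf c_\kappa kr\lambda_{\max}\ge\int\langle x,u\rangle\,dP/J(u)=\Lambda_p$.

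In all three cases, after division by the factor $\alpha$ of Lemma 4, we have a translated positive multiple $V$ of $U$ such that $f_n=V\circ T-u$ satisfies $E_n(f_n)\to0$. Mollify as in Lemma 4. On $B'=B(0,1-r)$,
$$
\|\nabla\bar f_n\|_{L^1(B')}+r^{-1}\|f_n-\bar f_n\|_{L^1(B')}\le CE_n(f_n)\to0.
$$
For $x,y\in B'$, the pointwise Sobolev inequality (Bojarski and Hajłasz, 1993) states that
$$
|\bar f_n(x)-\bar f_n(y)|\le C|x-y|\big(\mathcal Mg(x)+\mathcal Mg(y)\big),\qquad g=\mathbb 1_{B'}|\nabla\bar f_n|.
$$
By the maximal and Markov inequalities, $|f_n(x)-f_n(y)|\le o(1)(r+|x-y|)$ for all $x,y$ outside a set of measure $o(1)$. Let $\mathcal B$ consist of the indices $i$ for which $\{T=i\}$ is contained in that set. Lemma 1(a) gives $|\mathcal B|=o(n)$, and together with the Lipschitz continuity of $u$ it gives (A9). ∎

Define the shell $\mathcal S(x,d)=\{y\in B:|\psi(x,y)|\le2d\}$. The function $\psi$ is 2-Lipschitz in each variable. Hence, if $|x_i-x_{i'}|=d$, any third observation adjacent to exactly one of $i,i'$ lies in $\mathcal S(x_i,d)$. Let $N_{\mathcal B}$ count only the observations indexed by $\mathcal B$.

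**Lemma 6 (Neighborhood Boundaries).** *Fix a compact set $\Gamma\subset\Omega$. For large $n$, the following hold uniformly over $x\in\Gamma$ and $d_0\le d\le r/100$.*

*(a) $N(\mathcal S(x,d))\le Ckd/r$.*

*(b) For each unit vector $e$, at least $ckd/r$ observations $y$ satisfy $0<\psi(x,y)\le d/4$ and $\langle y-x,e\rangle\ge\frac34|y-x|$.*

*(c) If $|\mathcal B|=o(n)$, then, uniformly over all but $o(n)$ of the isolated indices $i$ with $x_i\in\Gamma$,*
$$
N_{\mathcal B}(B(x_i,5r))=o(k),\qquad \sup_{d_0\le d\le r/100}\frac{N_{\mathcal B}(\mathcal S(x_i,d))}{kd/r}=o(1). \tag{A11}
$$

*Proof.* Consider the cone with apex $x$, unit axis $\theta$, and half-angle $\beta$. Put $y_\theta=x+R(x)\theta$ and $R_\theta=\max\{R(x),R(y_\theta)\}$. By (A1), $R(y)=R(x)+o(\beta r)$ whenever $|y-x|\le Cr$.

Let $y$ lie in the cone, and suppose that either $y\in\mathcal S(x,d)$ or $\big||y-x|-R_\theta\big|\le3d$. Then $|y-y_\theta|\le C(\beta r+d)$. Since $d\ge\varepsilon\beta^2r$, a second use of (A1) gives
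$$
\psi(x,y)=|y-x|-R_\theta+o(d).
$$
Within the cone, the shell is therefore contained in the sector $\big||y-x|-R_\theta\big|\le3d$. Likewise, the sector $d/16\le|y-x|-R_\theta\le d/8$ is contained in $\{0<\psi\le d/4\}$. Both sectors have $nQ$-measure of order
$$
\beta^{p-1}kd/r\ \ge\ \varepsilon k^{(p-1)/(2p)}\ \ge\ \varepsilon k^{1/4}\ \gg\ \log n,
$$
so by (S2) their counts have that order. Covering all directions by $C\beta^{1-p}$ cones proves (a). Packing $c\beta^{1-p}$ disjoint cones near the direction $e$ proves (b).

The first bound in (A11) follows from Markov's inequality, because $\sum_iN_{\mathcal B}(B(x_i,5r))\le Ck|\mathcal B|$. For the second, define
$$
g(x)=\frac r{kd_0}N_{\mathcal B}(\mathcal S(x,d_0))
$$
on a compact neighborhood of $\Gamma$ in $\Omega$, and set $g=0$ elsewhere. Let $y$ be an observation counted by $g$ somewhere. For $0\le t\le2r$, the function $t\mapsto\psi(y+t\theta,y)$ is 2-Lipschitz. By (A1), its increase from $t$ to $t'>t$ is at least $(1-o(1))(t'-t)-o(d_0)$. Polar coordinates about $y$ now show that the set of $x$ at which $y$ is counted has volume at most $Cd_0r^{p-1}$. Consequently $\int g\le C|\mathcal B|/n\to0$.

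Conversely, let $x\in\Gamma$ and $y\in\mathcal S(x,d)$. The rays from $y$ that meet $B(x,d)$ fill a solid angle of at least $c(d/r)^{p-1}$. On each of them, $|\psi(\cdot,y)|\le4d$ at a point of $B(x,d)$, so $\psi(\cdot,y)$ vanishes within $5d$ of that point. Around this zero is an interval of length $2d_0$ on which $|\psi|\le2d_0$. Therefore
$$
\operatorname{vol}\{x'\in B(x,7d):y\in\mathcal S(x',d_0)\}\ge cd_0d^{p-1}.
$$
Summing over the observations indexed by $\mathcal B$ gives
$$
\frac{N_{\mathcal B}(\mathcal S(x,d))}{kd/r}\le\frac C{d^p}\int_{B(x,7d)}g\le C\inf_{B(x,d_0)}\mathcal Mg.
$$
Choose $\gamma_n\to0$ so slowly that $\{\mathcal Mg>\gamma_n\}$ has volume $o(1)$. The balls $B(x_i,d_0/2)$ about isolated observations are disjoint and have volume of order $\varepsilon^p/n$. Only $o(n)$ of them can lie inside this set, which proves (c). ∎

We can now prove the theorem.

*Proof of Theorem 1.* Connectivity and the limit of $\lambda_{\max}$ follow from Lemmas 1 and 5. At $\lambda=0$, every cluster is a singleton. It remains to take an arbitrary sequence $0<\lambda_n<\lambda_{\max}$ and show that, along a subsequence, $U=\hat U_{\lambda_n}$ has at least $(1-\varepsilon)n$ singletons.

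Take $u,V,\mathcal B$ from Lemma 5, and fix a compact annulus $\Gamma\subset\Omega$ with $P(\Gamma)>1-\varepsilon/4$. Call $i$ *typical* if $x_i\in\Gamma$, $i\notin\mathcal B$, $i$ is isolated, and $i$ is not one of the exceptions in Lemma 6(c). There are at least $(1-3\varepsilon/4-o(1))n$ typical indices.

Suppose that, for infinitely many $n$, some typical $i$ shares its cluster $\mathcal C$ with another observation in $B(x_i,3r)$. Let $x_{i'}$ be the farthest such observation, and write
$$
x_{i'}-x_i=de,\qquad |e|=1,\qquad d_0\le d\le3r,\qquad A=\nabla u(x_i).
$$
Pass to a subsequence on which $e$ and $A$ converge and $d/r\to\tau\in[0,3]$. Let $m$ be the number of members of $\mathcal C$ adjacent to $i$ or to $i'$. Define
$$
\zeta(y)=\frac{\langle y,e\rangle}{|Ay|},\qquad \Delta_j=w_{i'j}-w_{ij},\qquad \Sigma=\sum_{j\ne i,i'}\Delta_j\,\zeta(x_j-x_i).
$$
The argument has three steps:

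- **i.** optimality forces $\Sigma\le Cm+o(kd/r)$;
- **ii.** the geometry of the graph forces $\Sigma\ge ckd/r$;
- **iii.** these bounds are incompatible, and almost all typical indices are singletons.

**Step i.** The optimality conditions for (1) are
$$
x_l-U_l=\lambda_n\sum_jw_{lj}z_{lj},\qquad |z_{lj}|\le1,\qquad z_{lj}=\frac{U_l-U_j}{|U_l-U_j|}\ \text{ if }U_l\ne U_j.
$$
Subtract the condition at $i$ from the condition at $i'$, and take the inner product with $A^{-1}e$. The left side becomes $d\langle e,A^{-1}e\rangle$, which is positive. Therefore
$$
\sum_{j\notin\mathcal C}\Delta_j\zeta_j\le Cm,\qquad \zeta_j=\Big\langle\frac{V_j-V_i}{|V_j-V_i|},A^{-1}e\Big\rangle. \tag{A12}
$$
Only observations in $B(x_i,5r)$ contribute. For those with $j\notin\mathcal B$, (A9) gives $V_j-V_i=A(x_j-x_i)+o(r)$.

Let $\mathcal E$ index the observations in $B(x_i,5r)$ that either belong to $\mathcal B$ or lie within $\delta'_nr$ of $x_i$, where $\delta_n'\to0$ sufficiently slowly. Every other observation in that ball has $j\notin\mathcal C$ and, since $A$ is symmetric, $\zeta_j=\zeta(x_j-x_i)+o(1)$. By (A11) and (S2), $|\mathcal E|=o(k)$. In particular,
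$$
m=o(k). \tag{A13}
$$

If $d\le r/100$, the boundedness of $\phi r^2$ gives, for $j\ne i,i'$,
$$
|\Delta_j|\le Cd/r+\mathbb 1\{x_j\in\mathcal S(x_i,d)\}. \tag{A14}
$$
If $d>r/100$, the same bound holds without the indicator. In the first case the shell does not meet $B(x_i,\delta_n'r)$. Lemma 6(a) and (A11) thus give, in either case,
$$
\sum_{j\ne i,i'}|\Delta_j|\le Ckd/r,\qquad \sum_{j\in\mathcal E\setminus\{i,i'\}}|\Delta_j|=o(kd/r).
$$
So the left side of (A12) differs from $\Sigma$ by $o(kd/r)$, as required.

**Step ii.** First suppose $\tau>0$. The function $\zeta$ is bounded and odd. By (A2), with $e$ and $A$ replaced by their limits,
$$
\frac{\operatorname{vol}B}k\,\Sigma\to\int\big(K(y-\tau e)-K(y)\big)\zeta(y)\,dy=\int_{\langle y,e\rangle>0}\big(K(y-\tau e)-K(y+\tau e)\big)\zeta(y)\,dy.
$$
The last integrand is nonnegative, and it is positive on the nonempty open set where $|y-\tau e|<1<|y+\tau e|$. Hence $\Sigma\ge ckd/r$.

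Now suppose $\tau=0$. Fix $\gamma\in(0,1/2)$; the constants $c,C$ below do not depend on it. Only observations with $|x_j-x_i|\le2r$ contribute. Put $b_j=\langle x_j-x_i,e\rangle/|x_j-x_i|$. By (A1), $R(x_{i'})=R(x_i)+o(d)$. When $|\langle x_j-x_i,e\rangle|\ge\gamma r$, it follows that
$$
|x_j-x_{i'}|=|x_j-x_i|-db_j+o(d),\qquad \psi(x_{i'},x_j)=\psi(x_i,x_j)-db_j+o(d). \tag{A15}
$$
For these observations $|b_j|\ge\gamma/2$, so $\Delta_j$ is zero or has the sign of $b_j$. Their terms in $\Sigma$ are nonnegative.

They include the $ckd/r$ observations supplied by Lemma 6(b). Each of these is not adjacent to $i$ but, by (A15), is adjacent to $i'$. Each therefore contributes at least a positive constant to $\Sigma$.

The remaining observations lie in the slab $|\langle x_j-x_i,e\rangle|<\gamma r$. At most $Ckd/r$ of them lie in the shell, and these have $|\zeta|\le C\gamma$. The others number at most $C\gamma k$ by (S2), and they have $|\Delta_j|\le Cd/r$ by (A14). Altogether $\Sigma\ge(c-C\gamma)kd/r$. A small choice of $\gamma$ proves the claim.

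**Step iii.** The first two steps give $m\ge ckd/r$. By (A13), this forces $\tau=0$. All neighbors of $i$ and $i'$ then lie in $B(x_i,3r)$. By the choice of $i'$, those belonging to $\mathcal C$ lie in $B(x_i,d)$. Thus (S2) gives
$$
ckd/r\le m\le C\big(k(d/r)^p+\log n\big).
$$
This is impossible, because $p\ge2$, $d/r\to0$, and $kd/r\ge\varepsilon\sqrt k\gg\log n$. Hence, for large $n$, no typical observation shares a cluster with another observation within distance $3r$.

It remains to consider more distant observations. Regularity and compactness give $|u(y)-u(x)|\ge c|y-x|$ for $x\in\Gamma$ and $y\in B$. If $i$ is typical, $j\notin\mathcal B$, and $|x_j-x_i|>3r$, then (A9) shows that $V_j\ne V_i$ for large $n$. So every other member of the cluster of a typical index belongs to $\mathcal B$. Distinct typical indices therefore lie in distinct clusters, and at most $|\mathcal B|=o(n)$ of these clusters are not singletons. This leaves at least $(1-3\varepsilon/4-o(1))n\ge(1-\varepsilon)n$ singletons. ∎

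## B Proofs for Section 4

*Proof of Corollary 2.* The number of clusters in an exact clustering lies in $\{1\}\cup[(1-\varepsilon)n,n]$, a set containing at most $\varepsilon n+2$ integers. Distinct nested partitions have distinct numbers of clusters. This proves the first two claims. For the third, choose $\lambda<\lambda_{\max}$ above every non-root height of the exact dendrogram. The centroids are constant on each child of the root, so the root has at least as many children as $\hat U_\lambda$ has clusters. ∎

*Proof of Corollary 3.* Condition on which ball contains each observation. The counts $n_1,\dots,n_m$, divided by $n$, converge in probability to positive constants. After translation and rescaling, each subsample therefore satisfies (3), possibly with a different $\kappa$.

By Lemma 1(b), all neighborhood radii tend to zero, so with probability tending to one no edge joins two balls. Problem (1) then separates over the balls. The centroids of each subproblem lie in its own ball, so centroids from different balls never coincide. Theorem 1(a), applied to each subproblem, gives the first claim. Along a nested sequence of exact clusterings, the partition of ball $l$ changes at most $\varepsilon n_l+1$ times. Summing over $l$ gives the second. ∎

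*Proof of Proposition 4.* Formula (2) also holds for the $\ell_1$ penalty. For a coordinate $l$ and a nonempty proper subset $I$ of the indices, put
$$
f_{l,I}(X)=\frac{\sum_{i\in I}(x_i-\bar x)_l}{\sum_{i\in I,\,j\notin I}w_{ij}}.
$$
Decomposing each column of $V$ into its superlevel sets expresses the ratio in (2) as a weighted average of these quantities.

For each fixed connected graph, the $f_{l,I}$ extend to real analytic functions on $\mathbb R^{n\times p}$. No two are identical, because their denominators are positive and their numerators are linear forms that are not positive multiples of each other. There are finitely many graphs, so almost surely a unique pair $(l,I)$ attains the maximum. Every maximizer $V$ in (2) then has exactly two distinct rows.

The $\ell_1$ path is piecewise linear with finitely many pieces (Tibshirani and Taylor, 2011). Just below $\lambda_{\max}$, it has the form $\bar x+(\lambda_{\max}-\lambda)V$ for a fixed nonconstant $V$. The scaling identity (A10) holds for this penalty as well, and letting $\lambda\uparrow\lambda_{\max}$ in it shows that $V$ maximizes (2). The last segment of the path therefore has exactly two clusters. ∎
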